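# How Many Nonlinearities Does a GNN Need? Leaves and Cycles Set the Number of Lifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Injective message passing alternates two operations: a linear propagation step and a nonlinear lift of the node features. Standard expressivity proofs spend one lift per hop, so a path on $n$ nodes already costs about $n/2$ lifts. We ask how many lifts a given topology requires when propagation between them is free. For a connected graph with $\ell$ leaves and $\kappa$ independent cycles, we prove that $\lceil\log_4(\ell+1)\rceil+4\kappa+7$ lifts suffice to match the Weisfeiler-Lehman test (1-WL), whatever the diameter and the node features. An untrained network of width one achieves this. Conversely, more than $\log_4 n+\kappa/4-7$ lifts can be necessary at any width, even on featureless planar graphs of maximum degree four. The worst case is therefore $\log_4 n+\Theta(\kappa)+O(1)$. On trees, the same sharp value $\log_4 n+O(1)$ is the depth needed by spectral invariant GNNs and by distance-based refinement.

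## 1 Introduction

Message passing Graph Neural Networks (GNNs) are at most as expressive as 1-WL, and they attain this limit when their layers are injective [1, 2]. The paper *Does Depth Really Hurt GNNs?* [3] builds such a layer from two untrained parts. A random nonlinear *lift* makes distinct embeddings linearly independent, and the linear map $P=(1+\epsilon)I+A$ then aggregates them without loss. That paper also proposes choosing the number of layers from the topology, by counting 1-WL iterations.

A lift precedes every hop in this design, because one hop can destroy linear independence. However, lost independence need not mean lost information, and the iteration count does not say which of the two operations is required so often. We therefore ask: **for a given topology, how many lifts are needed if linear propagation is free?**

The diameter turns out to be irrelevant. Our contributions are as follows.

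- **Topology-Aware Lift Count.** On every connected graph, $\lceil\log_4(\ell+1)\rceil+4\kappa+7$ lifts suffice (Theorem 1). This bound is unchanged when edges are subdivided.
- **A Matching Lower Bound.** The base 4 is optimal, the linear dependence on $\kappa$ is necessary, and the two costs add (Theorem 2).
- **Sharp Depth for Stronger Models.** On trees, giving each layer all pairwise walk counts or distances changes the worst-case depth by only an additive constant (Corollary 2).

All results concern exact arithmetic. Proofs are in the appendices.

## 2 Related Work

**Expressivity of GNNs.** Analytic activations give injective aggregation at small width [4], and even at width one [5]. Proposition 1 adapts their argument. These constructions use one nonlinearity per 1-WL iteration, and up to $n-1$ iterations can occur [6]. Polynomial filter networks of unrestricted depth also match 1-WL [7].

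**Decoupled Architectures.** Models such as SGC [8] have a single propagation stage. One stage is weaker than 1-WL [9, 10], and almost every tree contains two non-automorphic nodes with equal walk counts [11]. Mathys et al. [12] treat propagation depth and nonlinear depth as separate parameters and analyze sensitivity. We know of no earlier sublinear bound on the number of stages needed for all trees.

**Iteration Numbers of Stronger Refinements.** Arvind et al. [13] introduced a hierarchy that aggregates pairwise walk counts nonlinearly. Gai et al. [14] proved it strict and gave a linear lower bound on its iteration number for general graphs. Our lower bound applies to this hierarchy, but it uses pairs that 1-WL distinguishes and it includes trees. Logarithmic round bounds on trees are familiar from tree contraction [15] and higher-dimensional WL [16]. Those methods maintain pointers or colors of tuples. Our networks keep only node features and use only powers of one fixed matrix.

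## 3 Preliminaries

Graphs are finite, simple and undirected, with adjacency matrix $A$. Node features $x_v$ come from a fixed countable set of real vectors. A *leaf* is a node of degree one. A connected graph with $n$ nodes and $n-1+\kappa$ edges has *cycle rank* $\kappa$. A coloring $\pi$ *determines* $\pi'$ if nodes with equal $\pi$ have equal $\pi'$.

**Weisfeiler-Lehman Test.** A coloring is *equitable* if a node's color determines the multiset of its neighbors' colors. The stable 1-WL coloring is the coarsest equitable coloring that determines the features. The test distinguishes $G$ from $G'$ if some stable color of $G\sqcup G'$ has different multiplicities in the two graphs. We use two classical facts: the stable color of a node determines its rooted universal cover, and 1-WL distinguishes a tree from every non-isomorphic graph.

**Networks with Few Lifts.** An *$r$-lift network* starts from the feature matrix $H^{(0)}$ and computes
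$$H^{(t)}=\sum_{j=0}^{N}A^j\,\Phi_{t,j}(H^{(t-1)}),\qquad t=1,\dots,r. \tag{1}$$
Here $N$, the widths and the row-wise maps $\Phi_{t,j}$ are arbitrary. The network *matches 1-WL on $G$* if both of the following hold:

- It separates two nodes of $G$ exactly when their stable colors differ.
- For every $G'$ of the same order, the output multisets on $G$ and $G'$ differ exactly when 1-WL distinguishes the graphs.

**Two Refinements.** Let $w(v,u)=(A^j_{vu})_{j\ge0}$. Set $c_0(v)=c_0^*(v)=x_v$ and
$$c_{r+1}(v)=\Big(\sum_{u:\,c_r(u)=a}w(v,u)\Big)_a,\qquad c^*_{r+1}(v)=\{\!\{(w(v,u),c^*_r(u))\}\!\}_u ,$$
where $u$ ranges over the graph containing $v$.

The entries $j=0,1$ show that $c_{r+1}(v)$ determines $c_r(v)$ and the multiset of $c_r$-colors of the neighbors of $v$. By induction, $c_r^*$ determines $c_r$, which determines the output of every $r$-lift network. The stable coloring also determines $c_r$, since $A$ preserves the space of functions that are constant on its classes. The refinement $c^*$ characterizes spectral invariant GNNs [13, 14].

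## 4 Training-Free Message Passing with Few Lifts

### 4.1 Many Hops per Lift

We keep the operator $P$ of [3], add a bias to the lift, and propagate $N$ times after each lift:
$$H^{(r)}=P^N\phi\big(H^{(r-1)}W^{(r)}+b^{(r)}\mathbf 1\big). \tag{2}$$
For $r\geq 1$, $H^{(r)}$ has one column. Weights and biases are independent standard Gaussians. An irrational $\epsilon$ protects one hop [1, 3]. A transcendental $\epsilon$ protects any number of hops.

**Proposition 1.** *Let $\phi:\mathbb R\to\mathbb R$ be analytic and not a polynomial, and let $\epsilon$ be transcendental. Almost surely, $H^{(r)}$ and $c_r$ induce the same partition, for every $r$ and every graph with at most $N+1$ nodes.*

### 4.2 Topology-Aware Lift Count

**Theorem 1.** *Take $\phi$ and $\epsilon$ as above and $N\ge 2n-1$. Almost surely, network (2) matches 1-WL on every connected graph with at most $n$ nodes, $\ell$ leaves and cycle rank $\kappa$, as soon as*
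$$r\ \ge\ \lceil\log_4(\ell+1)\rceil+4\kappa+7 .$$

The proof has three steps.

1. **Orientation.** A constant number of rounds orients all hanging trees toward the core of the graph, by solving a Poisson equation. From then on, a node's color determines its parent's color *in the same round*.
2. **Hanging trees.** A difference between two subtrees can survive a round only through a linear cancellation. We show that each cancellation multiplies the number of leaves involved by at least $\min_{k\ge2}k^2/(k-1)=4$.
3. **The core.** Two rounds read every unbranched path of the core, whatever its length. This is repeated only when a class of branching nodes splits.

**Remark 1.** Paths and cycles with arbitrary features need $O(1)$ lifts. For molecules, [3] suggests $O(\log n)$ layers. Long chains rule this out as a bound on hops. Theorem 1 proves it as a bound on lifts for every molecule with $O(\log n)$ rings.

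## 5 Lower Bounds: Branches and Cycles Both Cost Lifts

### 5.1 Hard Instances

**Theorem 2.** *Let $\kappa\ge0$ and $n\ge\max\{640,\,80(\kappa+1)\}$. There are two connected planar graphs with identical node features, maximum degree at most four, at most $n$ nodes and cycle rank at most $\kappa$, such that 1-WL distinguishes them but their multisets of $c_r^*$-colors agree for all*
$$r\le\log_4 n+\kappa/4-7 .$$

The construction first delays a signal in a binary tree, which it climbs at two levels per round. The signal then crosses a chain of 8-cycles at one cycle per round. Theorems 1 and 2 give the following.

**Corollary 1.** *For $n$ and $\kappa$ as in Theorem 2, let $R(n,\kappa)$ be the least number of lifts with which a network can match 1-WL on all connected graphs with at most $n$ nodes and cycle rank at most $\kappa$. Then*
$$\log_4 n+\kappa/4-7\ <\ R(n,\kappa)\ \le\ \lceil\log_4 n\rceil+4\kappa+7 .$$

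### 5.2 Global Aggregation Does Not Help on Trees

*Distance refinement* is obtained from $c^*$ by replacing $w(v,u)$ with the shortest-path distance. It models graph transformers with distance encodings [17].

**Corollary 2.** *For each of $c$, $c^*$ and distance refinement, $\log_4 n+O(1)$ rounds are necessary and sufficient to distinguish every tree with at most $n$ nodes from all non-isomorphic graphs.*

## 6 Conclusion

Hops and lifts depend on different properties of a graph. Hops must cover distances. The number of lifts is at most logarithmic in the number of leaves plus linear in the number of cycles, and both terms are necessary.

Two questions remain. The optimal coefficient of $\kappa$ lies between $1/4$ and $4$. We also do not know whether outerplanar graphs, whose cycle rank can be linear, need only polylogarithmically many lifts.

## References

[1] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

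[2] C. Morris et al. Weisfeiler and Leman go neural. AAAI, 2019.

[3] Anonymous. Does depth really hurt GNNs? Injective message passing enables deep graph learning. Submitted to NeurIPS 2025.

[4] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[5] C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966.

[6] S. Kiefer, B. McKay. The iteration number of colour refinement. ICALP, 2020.

[7] A. Vasileiou et al. Graph learning should move beyond restrictive views of spectral and message-passing GNNs. arXiv:2602.10031.

[8] F. Wu et al. Simplifying graph convolutional networks. ICML, 2019.

[9] D. Powers, M. Sulaiman. The walk partition and colorations of a graph. Linear Algebra Appl., 1982.

[10] L. Chen, Z. Chen, J. Bruna. On graph neural networks versus graph-augmented MLPs. arXiv:2010.15116.

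[11] F. Fuhlbrück, J. Köbler, O. Verbitsky, M. Zhukovskii. Gathering information about a graph by counting walks from a single vertex. arXiv:2409.03690.

[12] J. Mathys, B. Rohner, S. Peltonen, R. Wattenhofer. From message-passing to linearized graph sequence models. arXiv:2605.12358.

[13] V. Arvind, F. Fuhlbrück, J. Köbler, O. Verbitsky. On a hierarchy of spectral invariants for graphs. STACS, 2024.

[14] J. Gai, Y. Du, B. Zhang, H. Maron, L. Wang. Homomorphism expressivity of spectral invariant graph neural networks. ICLR, 2025.

[15] G. Miller, J. Reif. Parallel tree contraction and its application. FOCS, 1985.

[16] M. Grohe, O. Verbitsky. Testing graph isomorphism in parallel by playing a game. ICALP, 2006.

[17] B. Zhang, S. Luo, L. Wang, D. He. Rethinking the expressive power of GNNs via graph biconnectivity. ICLR, 2023.

[18] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

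[19] J. Vidal, R. Mosseri, B. Douçot. Aharonov-Bohm cages in two-dimensional structures. Phys. Rev. Lett., 1998.

[20] A. Schwenk. Almost all trees are cospectral. In *New Directions in the Theory of Graphs*, 1973.

## A Proofs for Section 4

### A.1 Proof of Proposition 1

There are countably many graphs, so we may fix one. We already know that $c_r$ determines $H^{(r)}$. Assume inductively that $H^{(r)}$ takes distinct values $y_a$ on the classes $a$ of $c_r$.

Suppose $c_{r+1}(u)\ne c_{r+1}(v)$. By Cayley-Hamilton, $(A^j1_a)(u)\neq(A^j1_a)(v)$ for some class $a$ and some $j\le N$. Since $\epsilon$ is transcendental, the numbers
$$q_a=\sum_{j=0}^N\binom Nj(1+\epsilon)^{N-j}\big[(A^j1_a)(u)-(A^j1_a)(v)\big]$$
are not all zero. We have $H^{(r+1)}_u-H^{(r+1)}_v=F(W,b)$, where $F(W,b)=\sum_aq_a\phi(y_aW+b)$.

Choose $W_0$ so that the scalars $t_a=y_aW_0$ are distinct. If $F\equiv0$, then differentiating $F(sW_0,b)$ $i$ times at $s=0$ gives $\phi^{(i)}(b)\sum_aq_at_a^i=0$ for all $b$. No derivative of $\phi$ vanishes identically, so all these sums are zero. The Vandermonde determinant then gives $q=0$, a contradiction.

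Thus $F$ is a nonzero analytic function, and its zero set is null. The weights of each layer are independent of the earlier ones, which completes the induction. ∎

### A.2 Orienting the Graph

Fix a connected graph $G$ with $n\ge2$ nodes and largest eigenvalue $\lambda$. The case $n=1$ is trivial. A function or set of nodes is *known at round $r$* if $c_r$ determines it on $G$. Knowledge persists and is closed under pointwise operations. We use three further rules.

- **(R1)** If a real function $g$ is known at round $r$, then $p(A)g$ is known at round $r+1$ for every polynomial $p$. The polynomial may depend on $G$, so this covers spectral projections, resolvents and pseudoinverses.
- **(R2)** If a set $S\neq\emptyset$ is known at round $r$, then $d_S=\operatorname{dist}(\cdot,S)$ is known at round $r+1$. Indeed, $d_S(v)$ is the least $j$ with $(A^j1_S)(v)>0$.
- **(R3)** Suppose $d_S$ and a coloring $\gamma$ are known at round $r$. Consider the walks from $v$ of length $j$ that end in color $a$ and increase $d_S$ at every step. Their number is known at round $r+1$, and likewise for decreasing walks. These numbers are $(A^j1_{\{\gamma=a,\ d_S=d_S(v)\pm j\}})(v)$.

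If $\kappa\ge1$, the *core* $K$ is what remains after repeatedly deleting leaves. If $G$ is a tree, $K$ is its set of centroids, which is one node or two adjacent nodes.

The *depth* of $v$ is $d_K(v)$. Each $v\notin K$ has a unique neighbor of smaller depth, its *parent* $\bar v$. Let $T_v$ be the tree formed by $v$ and its descendants. The depth-increasing walks from $v$ correspond bijectively to the nodes of $T_v$.

For $v\notin K$, real $z$ and real functions $f,\eta$, we have Green's identity
$$\sum_{u\in T_v}\big[\eta\cdot(z-A)f-f\cdot(z-A)\eta\big](u)=f(v)\eta(\bar v)-\eta(v)f(\bar v), \tag{3}$$
because the terms from edges inside $T_v$ cancel.

**Lemma 1.** *The core is known at round $t_0$, where $t_0=2$ for trees and $t_0=5$ otherwise.*

*Proof.* Let $\psi>0$ be the projection of $\mathbf 1$ onto the Perron eigenspace. The average degree is $\mu=2+2(\kappa-1)/n$. The function $g=(\deg-\mu)/\psi$ is known at round 1 and is orthogonal to $\psi$. Hence $f=(\lambda-A)^+g$ solves $(\lambda-A)f=g$, and $\theta=f/\psi$ is known at round 2.

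Apply (3) with $\eta=\psi$ and $z=\lambda$. Writing $s=|T_v|$, we obtain
$$\psi(v)\psi(\bar v)\big(\theta(v)-\theta(\bar v)\big)=2s-1-s\mu=\frac{2s(1-\kappa)}n-1 .$$
This is negative if $\kappa\ge1$. It is also negative in a tree, where $s<n/2$. So the set $S$ of maximizers of $\theta$ lies in $K$, and $S$ is known at round 2.

If a tree has two centroids, the same computation across the central edge has $s=n/2$ and gives them equal $\theta$. Thus $S=K$ for trees.

Now let $\kappa\ge1$. The function $d_S$ is known at round 3. Call $v$ *exceptional* if the number of its neighbors $u$ with $d_S(u)\le d_S(v)$ is not one. This property is known at round 4.

A node outside $K$ is not exceptional, and $d_S$-increasing walks from it stay outside $K$. A non-exceptional node of $K$ has at least two core neighbors, so one of them has larger $d_S$. Repeating this step must end at an exceptional node. Therefore $v\in K$ if and only if an increasing walk, possibly of length zero, leads from $v$ to an exceptional node. Apply (R3). ∎

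**Lemma 2.** *Let $r\ge t_0+2$. Then $c_r(v)$ determines $c_r(\bar v)$ for $v\notin K$. Consequently, if $\gamma$ is known at round $r$, so is the sequence of $\gamma$-values on the path from a node to the core.*

*Proof.* Fix $z>\lambda$ and let $\eta=(z-A)^{-1}1_K>0$. Both $\eta$ and the depth are known at round $r-1$. Let $g$ be the indicator of a class of $c_{r-1}$, and let $f=(z-A)^{-1}g$. Since $(z-A)\eta$ vanishes on $T_v$, identity (3) gives
$$\eta(v)f(\bar v)=f(v)\eta(\bar v)-\sum_{u\in T_v}\eta(u)g(u).$$
By (R1) and (R3), $c_r(v)$ determines the right side and $\eta(v)$. It therefore determines $f(\bar v)=\sum_jz^{-j-1}(A^jg)(\bar v)$ for all $z>\lambda$, and hence every $(A^jg)(\bar v)$. These numbers constitute $c_r(\bar v)$. ∎

### A.3 The Factor Four

Let $\tau_0(v)$ be the sequence of pairs (feature, degree) on the path from $v$ to the core. Recursively, define
$$M_r(v)=\{\!\{\tau_r(u):u\in T_v\}\!\},\qquad \tau_{r+1}(v)=\big(M_r(v),M_r(\bar v),\dots\big),$$
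where the sequence again ends at the core.

The suffixes of $\tau_r(v)$ are the colors of the ancestors of $v$, including $v$ itself. We say that a color lies *below* each of its suffixes. The multiset $M_r(v)$ determines $\tau_r(v)$, which is its unique shortest element. For $r\ge1$, the color $\tau_r(v)$ determines the number of leaves in $T_v$. By (R3), Lemma 2 and induction,
$$\tau_r\text{ is known at round }r+t_0+2. \tag{4}$$

View multisets as vectors indexed by colors, and let $\|\cdot\|$ be the sum of the entries at colors of leaves. For $r\ge1$, put
$$\delta_r=\min\big\{\|(M_r(u)-M_r(v))^+\|:\ \tau_r(u)=\tau_r(v),\ M_r(u)\ne M_r(v)\big\},$$
where $^+$ is the entrywise positive part and $\min\emptyset=\infty$.

**Lemma 3.** *We have $\delta_1\ge1$, and $\delta_r\ge4\delta_{r-1}$ for $r\ge2$.*

*Proof.* Take $u,v$ as in the definition of $\delta_r$, and let $\Delta=M_r(u)-M_r(v)$. All nodes of a given $\tau_r$-color $E$ have the same multiset $M_{r-1}$, which we denote by $M_E$. Put $s_E=\|M_E\|$.

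*A lower bound on $\|\Delta^+\|$.* If $E$ is deeper than $u$, the sum of $\Delta$ over the leaf colors below $E$ is $\Delta(E)s_E$. Distinct colors of one depth have disjoint sets of colors below them. So every set $\mathcal E$ of colors of one such depth satisfies
$$\|\Delta^+\|\ge\sum_{E\in\mathcal E}\Delta(E)^+s_E. \tag{5}$$

*A cancellation.* Choose $E_0$ of least depth with $\Delta(E_0)\neq0$. It is deeper than $u$, because $\tau_r(u)=\tau_r(v)$. Its parent color $C$ has $\Delta(C)=0$.

For a node of color $C$, the sum of $M_{r-1}$ over its children is $M_C$ with the shortest element removed. The trees $T_u$ and $T_v$ contain equally many nodes of color $C$. Hence $\sum_E\Delta(E)M_E=0$, where $E$ ranges over the colors with parent color $C$.

Let $D$ be the $\tau_{r-1}$-color determined by $E_0$. Let $\mathcal E$ consist of the colors with parent color $C$ that determine $D$. Restricting the last equation to the coordinates below $D$ gives
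$$\sum_{E\in\mathcal E}\Delta(E)M_E=0 .$$
Coordinate $D$ shows that $\sum_{E\in\mathcal E}\Delta(E)=0$. Separating positive and negative terms, with repetitions, yields
$$M_{E_1}+\dots+M_{E_k}=M_{F_1}+\dots+M_{F_k},\qquad k\ge1, \tag{6}$$
where $E_i\neq F_j$ for all $i,j$. These colors lie outside the core, so $s_{E_i}\ge1$. By (5), $\|\Delta^+\|\ge1$, which settles the case $r=1$.

*The cost of the cancellation.* Let $r\ge2$. Then $D$ determines the number of leaves, so $s_E$ has a common value $s$ on $\mathcal E$. By (5), $\|\Delta^+\|\ge ks$.

Equation (6) implies $M_{E_1}\le\sum_j\min(M_{E_1},M_{F_j})$ entrywise. Thus some $j$ has $\|\min(M_{E_1},M_{F_j})\|\ge s/k$. The colors $E_1$ and $F_j$ differ but have the same parent color, so $M_{E_1}\ne M_{F_j}$. Nodes of these two colors therefore form an admissible pair for $\delta_{r-1}$, and
$$\delta_{r-1}\le s-\frac sk\le\frac{ks}4\le\frac{\|\Delta^+\|}4 .$$
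The middle inequality is $(k-2)^2\ge0$. ∎

Put $L=\lceil\log_4(\ell+1)\rceil$ and $\tau=\tau_{L+1}$. A finite $\delta_r$ is at most $\ell$, while $\delta_{L+1}\ge4^L>\ell$. Hence $\delta_{L+1}=\infty$, so $\tau(v)$ determines the multiset of $\tau$-colors of the children of $v$. Induction from the leaves, together with (4), gives the following.

**Lemma 4.** *The coloring $\tau$ is known at round $t_1=L+t_0+3$. The color $\tau(v)$ determines the $\tau$-colored rooted tree $T_v$ up to isomorphism.*

If $G$ is a tree, then $\tau$ is equitable. Indeed, it determines the colors of a node's parent and children, and two centroids of equal color are adjacent to each other. In this case $t_1=L+5$.

### A.4 Reading the Core

**Lemma 5.** *If $\kappa\ge1$, an equitable coloring that determines the features is known at round $L+4\kappa+6$.*

*Proof.* Let $B$ be the set of core nodes with at least three core neighbors. Since $\sum_{v\in K}(\deg_K v-2)=2\kappa-2$, we have $|B|\le2\kappa-2$. The coloring $\tau$ determines membership in $K$ and in $B$, because it gives the depth, the degree and the number of children.

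Fix $r\ge t_1$. Let $\gamma=(\tau,c_r)$ on $B$ and $\gamma=\tau$ elsewhere. Extend each directed core edge $(u_0,u_1)$ to a non-backtracking walk in the core, stopping at the first $u_i\in B$ with $i\ge1$. If $B=\emptyset$, the walk is infinite. The *word* of the edge is $(\gamma(u_0),\gamma(u_1),\dots)$. For $u\in K$, let $\omega(u)$ be the multiset of words of the core edges leaving $u$.

*Step 1: $\omega$ is known at round $r+2$.* Let $\gamma'(u)$ list the values $f(u)$ of all functions $f=(z-A)^{-1}g$, where $z>\lambda$ and $g$ is the indicator of a $\gamma$-class. Then $\gamma'$ determines $\gamma$ and is known at round $r+1$.

For $u\in K$, the restriction of $f$ to $T_u-u$ solves the invertible system
$$(z-A_{T_u-u})f=g+f(u)\,1_{\text{children of }u}.$$
By Lemma 4, the sum of $f$ over the children of $u$ is therefore determined by $f(u)$ and $\tau(u)$. The equation $(z-A)f=g$ at $u$ now shows that $\gamma'(u)$ determines the sum of $f$ over the core neighbors of $u$.

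If $u_i\notin B$, that sum is $f(u_{i-1})+f(u_{i+1})$. So $\gamma'(u_{i-1})$ and $\gamma'(u_i)$ determine $\gamma'(u_{i+1})$. By induction, the pair $(\gamma'(u_0),\gamma'(u_1))$ determines the whole word. Finally, $c_{r+2}(u_0)$ determines the multiset of these pairs.

*Step 2: if $c_r$ and $c_{r+2}$ induce the same partition of $B$, then $\omega$ is equitable on the core.* Under this hypothesis, Step 1 shows that $\gamma$ determines $\omega$ on $B$. It suffices to check that $\omega(u_0)$ and the word $(\gamma_0,\gamma_1,\dots)$ of $(u_0,u_1)$ determine $\omega(u_1)$.

If $u_1\in B$, then $\gamma_1$ determines $\omega(u_1)$. Otherwise $u_1$ has two words, one of which is $(\gamma_1,\gamma_2,\dots)$. If $u_0\in B$, the other is $(\gamma_1,\gamma_0)$. If $u_0\notin B$, the other is $\gamma_1$ followed by the remaining word of $\omega(u_0)$.

*Step 3: counting rounds.* Under the hypothesis of Step 2, color each node $v$ by $\tau(v)$ and the $\omega$-value of its ancestor in the core. This coloring is equitable on $G$, and by Lemma 2 it is known at round $r+2$.

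The partition of $B$ can be strictly refined at most $\max\{|B|-1,0\}$ times. So the hypothesis holds for some $r\in\{t_1,t_1+2,\dots\}$ with
$$r+2\le t_1+2\max\{|B|,1\}\le (L+8)+(4\kappa-2).\qquad∎$$

### A.5 Proof of Theorem 1

Let $R=L+4\kappa+6$. In all cases $c_R$ determines an equitable coloring of $G$ that determines the features. Hence $c_R$ induces exactly the stable partition of $G$, as do all later rounds.

Suppose $G'$ has the same multiset of $c_{R+1}$-colors as $G$. Each node of $G'$ then has the same $c_R$-color, and the same multiset of neighboring $c_R$-colors, as some node of $G$. So $c_R$ is equitable on $G\sqcup G'$, with equal multiplicities in the two graphs, and 1-WL does not distinguish them. The converse holds because stable colors determine every $c_r$.

Proposition 1, applied to $G\sqcup G'$, transfers both conclusions to the network for every $r\ge R+1$. ∎

## B Proofs for Section 5

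### B.1 The Construction

We first use features in $\{0,1\}$ and remove them in Section B.3. Let $X_0$ and $Y_0$ be single nodes with features 0 and 1. Write $[U,U']$ for two rooted trees joined under a new root with feature 0. Define
$$X_{i+1}=[[X_i,X_i],[Y_i,Y_i]],\qquad Y_{i+1}=[[X_i,Y_i],[X_i,Y_i]].$$
Both $X_i$ and $Y_i$ are complete binary trees of height $2i$, and by induction they are not isomorphic. This iterates the observation of [10] that one linear stage sees only feature counts per level.

For $h,j\ge1$, take $2j$ *cells*. Cell $i$ has nodes $e_i^a,m_i^{ab},o_i^b$ and edges $e_i^am_i^{ab}$ and $m_i^{ab}o_i^b$, for $a,b\in\{0,1\}$. The node $m_i^{ab}$ has feature $a\oplus b$, and the other cell nodes have feature 0. Add the edges $o_i^be_{i+1}^b$ for $i<2j$.

For $\beta\in\{0,1\}$, obtain $G_\beta$ by attaching four trees, each through an edge at its root:

- copies of $X_h$ at $e_1^0$ and $o_{2j}^{\beta}$;
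- copies of $Y_h$ at $e_1^1$ and $o_{2j}^{1-\beta}$.

The twist is in the style of [18]. The cancellation inside a cell is the mechanism of Aharonov-Bohm cages [19].

Both graphs have the same underlying featureless graph $\Gamma$. It has fewer than $8\cdot4^h+16j$ nodes, maximum degree three and cycle rank $4j-1$. Each cell is an 8-cycle in which $e_i^0,e_i^1$ are antipodal, as are $o_i^0,o_i^1$. Drawing the cells as concentric circles shows that $\Gamma$ is planar.

Let $\sigma$ be the involution of $\Gamma$ that flips all superscripts and exchanges the two trees at each end. It preserves the features in the cells. Let $\mathcal G$ be the group generated by $\sigma$ and the automorphisms of the four featureless rooted trees.

### B.2 The Signal Is Slow

**Lemma 6.** *The graphs $G_0$ and $G_1$ have equal multisets of $c^*_{h+j-1}$-colors. For $h\ge2$, the trees $X_h$ and $Y_h$ have equal multisets of $c^*_{h-2}$-colors.*

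*Proof.* We compare nodes across both graphs and use the following principle. If $\pi$ determines $c_r^*$, and $\pi'(v)$ determines $\{\!\{(w(v,u),\pi(u))\}\!\}_u$, then $\pi'$ determines $c^*_{r+1}$.

*Climbing the trees.* For $0\le t\le h-1$, let $\pi_t(v)$ record the $\mathcal G$-orbit of $v$. If $v$ is a tree node of height at most $2t+1$, let it also record the isomorphism type of the featured subtree at its ancestor of height $2t+1$, with $v$ marked. Clearly $\pi_0$ determines $c_0^*$.

Let $t\le h-2$, and call the subtrees of height $2t+4$ *blocks*. At height $2t+2$, every block has two copies of $X_{t+1}$ and two of $Y_{t+1}$. Hence all blocks at the same end of the chain have the same multiset of $\pi_t$-colors.

Suppose $\pi_{t+1}(v)=\pi_{t+1}(v')$. Choose $g\in\mathcal G$ with $gv=v'$, viewed as a map from the graph of $v$ to the graph of $v'$. If $v$ lies in a subtree $U_0$ of height $2t+3$, choose $g$ to preserve the features on $U_0$. Then $g$ preserves $w$. It also preserves $\pi_t$ on the cells, on all tree nodes of height above $2t+1$, and on $U_0$.

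The remaining nodes are covered by disjoint subtrees $U$ of two kinds: blocks that do not contain $v$ as a non-root node, and the sibling of $U_0$. In both cases $U$ and $gU$ have equal multisets of $\pi_t$-colors. For the sibling, this follows by subtracting $U_0$ and the root from its block.

The rooted automorphisms of $U$, extended by the identity, fix $v$. So for $u\in U$, the sequence $w(v,u)$ depends only on the height of $u$, which $\pi_t(u)$ records. Thus $U$ and $gU$ contribute equally to the multisets of $v$ and $v'$. By the principle and induction, $\pi_t$ determines $c_t^*$ for all $t\le h-1$.

The same argument applies to $X_h$ and $Y_h$ alone, with $\mathcal G$ the automorphism group of the rooted binary tree. For $t=h-2$ both trees are blocks, which proves the second claim.

*Crossing the cells.* For $0\le i\le j$, the *left $i$-part* consists of the two left trees and the first $i$ cells. The *right $i$-part* consists of the two right trees and the last $i$ cells. For $v\in G_\beta$, let
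$$\rho_i(v)=\begin{cases}v&\text{in the left }i\text{-part},\\ \sigma^\beta v&\text{in the right }i\text{-part},\\ \{v,\sigma v\}&\text{otherwise.}\end{cases}$$
Then $\rho_0$ determines $\pi_{h-1}$, and hence $c^*_{h-1}$.

Let $i<j$, and suppose $v\in G_\beta$ and $v'\in G_{\beta'}$ have equal $\rho_{i+1}$. Take the unique $g\in\{\mathrm{id},\sigma\}$ with $gv=v'$. Define $g'$ to be the identity on the left $i$-part, $\sigma^{\beta+\beta'}$ on the right $i$-part, and $g$ elsewhere. This bijection preserves $\rho_i$. We claim that $w(v',g'u)=w(v',gu)$ for all $u$. The right side equals $w(v,u)$.

Suppose $g'\ne g$ on the left $i$-part. Then $g=\sigma$, so $v'$ lies outside the left $(i+1)$-part. Consider the map that acts as $\sigma$ on the left $i$-part, flips $a$ in $e_{i+1}^a$ and $m_{i+1}^{ab}$, and fixes everything else. It is an automorphism of $\Gamma$ that fixes $v'$. Therefore $w(v',u)=w(v',\sigma u)$ on the left $i$-part. The right part is symmetric, which proves the claim.

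By the principle, $\rho_j$ determines $c^*_{h+j-1}$. Each $\rho_j$-color occurs exactly once in each graph, so the multisets agree. ∎

### B.3 Removing the Features

We use Schwenk's tree $Z$ [20], the path $0,1,\dots,7$ with an extra leaf at node 5. Let $Z_0$ and $Z_1$ be $Z$ rooted at 3 and at 6. These rooted trees have different heights. However, deleting either root leaves a forest with characteristic polynomial $z^2(z^6-6z^4+10z^2-4)$. By Cramer's rule, $Q=(z-A_Z)^{-1}$ satisfies $Q_{33}=Q_{66}=:\alpha(z)$.

Given a graph $G$ with binary features, form $\widehat G$ as follows. Join each node $v$ to the root of its own copy of $Z_{x_v}$, and then erase all features. Write the nodes of $\widehat G$ as $(v,a)$, where $a\in V(Z)\cup\{*\}$ and $*$ denotes $v$ itself.

Put $\xi_0(a)=Q_{a3}$, $\xi_1(a)=Q_{a6}$ and $\xi_0(*)=\xi_1(*)=1$, and extend $Q$ by zero at $*$. For large $z$, the Schur complement formula gives
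$$(z-\widehat A)^{-1}_{(v,a),(u,b)}=\xi_{x_v}(a)\,\big(z-\alpha(z)-A\big)^{-1}_{vu}\,\xi_{x_u}(b)+1_{u=v}\,Q_{ab}.$$
So the walk counts between $(v,a)$ and $(u,b)$ are determined by $w(v,u)$, $x_v$, $x_u$, $a$ and $b$. By induction, $(c_r^*(v),a)$ determines the $c_r^*$-color of $(v,a)$ in $\widehat G$. Lemma 6 therefore also holds for $\widehat G_0,\widehat G_1$ and for $\widehat X_h,\widehat Y_h$.

The transformation multiplies the order by ten and raises the maximum degree to four. It preserves planarity and cycle rank.

It remains to check that 1-WL distinguishes both pairs. The feature of an original node can be read from its unique hanging branch with nine nodes. The original roots of $\widehat X_h$ and $\widehat Y_h$ are their unique centroids, so these trees are not isomorphic.

In $\widehat G_\beta$, the core nodes with original feature 0 form two disjoint paths. The two ends of each path carry equal trees if $\beta=0$ and different trees if $\beta=1$. This is visible in the universal cover, where core nodes are those with at least two infinite branches. Hence 1-WL distinguishes $\widehat G_0$ from $\widehat G_1$.

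### B.4 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* For $\kappa\ge3$, use $\widehat G_0,\widehat G_1$ with $h=\lfloor\log_4(n/160)\rfloor$ and $j=\lfloor(\kappa+1)/4\rfloor$. Their order is below $80\cdot4^h+160j\le n$, and their cycle rank is $4j-1\le\kappa$. Moreover, $h+j-1>\log_4n+\kappa/4-7$.

For $\kappa\le2$, use $\widehat X_h,\widehat Y_h$ with $h=\lfloor\log_4(n/20)\rfloor$. Their order is below $20\cdot4^h\le n$, and $h-2>\log_4n-6$. ∎

*Proof of Corollary 2.* The lower bounds follow from Theorem 2 with $\kappa=0$, since $w(v,u)$ determines the distance. The upper bounds for $c$ and $c^*$ follow from Section A.5.

For distance refinement on a tree, the centroids minimize the sum of distances. So they are known at round 1, and the depth is known at round 2. The descendants of $v$ are the nodes $u$ with $\operatorname{dist}(v,u)=d_K(u)-d_K(v)$. Hence, from round 3 on, the color of $v$ determines the multiset of previous colors in $T_v$.

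The multiset that defines the color of $\bar v$ arises from that of $v$ by adding one to the distances to $T_v$ and subtracting one from all other distances. Thus Lemma 2 and (4) hold with $t_0=1$. Section A.3 and the comparison with $G'$ in Section A.5 then apply unchanged, and they give the bound $L+5$. ∎
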